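\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of dominance for ordered variances of two scale mixtures of normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bajpai and Patra (2026) gave classes of estimators that improve on the best affine equivariant estimators of two ordered variances in a scale mixture of normal distributions. We prove their result in a few lines for each variance, treating squared error loss and entropy loss together. Each estimator is a multiple of a sum of squares. The risk difference is an integral over the level sets of the multiplier, and the hypotheses give the sign of the integrand directly. The proof uses no derivative of the multiplier, no change of variables and no likelihood ratio or covariance inequality. It covers discontinuous multipliers and identifies all cases of equal risk. The results are applied to the multivariate $t$ distribution.

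\medskip\noindent\textbf{Keywords:} Order restriction, scale mixture, Brewster--Zidek estimator, level sets.
\end{abstract}

\section{Introduction}

The ordering of two variances is often known before any data are collected. A reference instrument, for instance, should not be noisier than the field device calibrated against it. Each sample then carries information about the variance of the other. General accounts of inference under such restrictions are given by \citet{BBBB} and \citet{vE}.

\citet{St} showed that the best affine equivariant estimator (BAEE) of a normal variance can be improved by letting the multiplier of the sum of squares depend on a second statistic. \citet{Br} used multipliers with two values, and \citet{BZ} obtained a smooth multiplier as a limit of step functions. \citet{Ku} derived a whole class of improved estimators from an integral expression of the risk difference, which involves the derivative of the multiplier. His method was applied to ordered parameters by \citet{KS}, and to mixture models by \citet{PK} and \citet{Pe}.

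The most compact versions of this method that we know are two recent ones, both written for general models and losses. \citet{GM} treat ordered parameters of bivariate families. They differentiate the multiplier and then apply a sign change lemma under a monotone ratio hypothesis. \citet{Ko} treats scale mixtures. He assumes an absolutely continuous multiplier, differentiates it, and applies the covariance inequality twice. A further theorem reduces the resulting condition to that of the unmixed model.

\citet{BP}, cited below as BP, studied ordered variances in scale mixtures of normal distributions. Their main result is a class of estimators improving on the BAEE. It is stated for each variance and each of two losses in their Theorems 2.7, 2.8, 3.7 and 3.8. For entropy loss they apply Kubokawa's method to a fourfold integral, with two changes of variables. For squared error loss they refer to \citet{Pe}.

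In this article we prove all four statements by integrating over the \emph{values} of the multiplier. The multiplier then enters only through its level sets. These are intervals, and the boundary function in the hypothesis is exactly the best constant multiplier on such an interval. The comparison with the best constant on an interval goes back to \citet{Br} and \citet{BZ}. Decomposing a loss by levels is also a known device, used for forecast comparison by \citet{EGJK} and for isotonic regression by \citet{JMZ}. Our observation is that these two ideas are enough for the whole dominance theorem.

The model is as follows. A mixing variable $\tau>0$ has a known distribution $\Pi$. Given $\tau$, the statistics
\begin{equation}\label{model}
X_1\sim N_p\Big(\theta_1,\frac{\sigma_1^2}{\tau}I\Big),\quad
S_1\sim\frac{\sigma_1^2}{\tau}\chi^2_{m_1},\quad
X_2\sim N_q\Big(\theta_2,\frac{\sigma_2^2}{\tau}I\Big),\quad
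S_2\sim\frac{\sigma_2^2}{\tau}\chi^2_{m_2}
\end{equation}
are independent, and it is known that $\lambda=\sigma_1^2/\sigma_2^2\le1$. Write
\[
Y_i=S_i/\sigma_i^2=V_i/\tau,\qquad W_1=V_2/V_1,\qquad W_2=V_1/V_2,\qquad m=m_1+m_2,
\]
so that $V_i\sim\chi^2_{m_i}$ and $V_1,V_2,\tau$ are independent. An estimator $\delta$ of $\sigma_i^2$ has risk $R(\delta)=EL(\delta/\sigma_i^2)$. We label the two losses by an index $k$:
\begin{align*}
&\text{squared error loss }(k=2):\quad L(t)=(t-1)^2,\\
&\text{entropy loss }(k=1):\quad L(t)=t-\ln t-1.
\end{align*}
We assume that the BAEE has finite risk. This means $E\tau^{-k}<\infty$ and, for entropy loss, also $E|\ln\tau|<\infty$.

For both losses and every $a>0$,
\[
D_i(a):=\frac{\partial}{\partial a}L(aY_i)=ka^{k-2}\big(aY_i^k-Y_i^{k-1}\big).
\]
Write $E[\,\cdot\,;A]$ for the expectation restricted to an event $A$. If $P(A)>0$, then
\begin{equation}\label{sign}
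E[D_i(a);A]\ \text{ has the sign of }\ a-b_i(A),\qquad\text{where}\quad
b_i(A)=\frac{E[Y_i^{k-1};A]}{E[Y_i^k;A]}.
\end{equation}
Thus $b_i(A)$ is the best constant multiplier of $S_i$ on $A$. The following lemma evaluates it in terms of
\[
\rho=\frac{E\tau^{1-k}}{E\tau^{-k}},\qquad c_n=\frac{\rho}{n+2k-2}.
\]

\begin{lemma}\label{lem}
\begin{enumerate}
\item[(i)] The BAEE of $\sigma_i^2$, that is, the best constant multiple of $S_i$, is $\alpha_iS_i$ with $\alpha_i=c_{m_i}$.\footnote{For entropy loss, Lemma 1.1 of BP misprints $m_i$ in the numerator. Their corollaries use the value given here.}
\item[(ii)] If $\{i,j\}=\{1,2\}$ and $B\subset(0,\infty)$ is a nonempty open interval, then
\[
b_i(W_i\in B)=c_m\,
\frac{\int_B t^{m_j/2-1}(1+t)^{-(m/2+k-1)}\,dt}{\int_B t^{m_j/2-1}(1+t)^{-(m/2+k)}\,dt}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $V\sim\chi^2_n$ is independent of $\tau$, then $E(V/\tau)^{k-1}/E(V/\tau)^k=c_n$. Taking $A$ to be the whole space in \eqref{sign} gives (i). For (ii), write $Y_i=T/(1+W_i)$ with $T=(V_1+V_2)/\tau$. The sum of two independent chi-square variables is independent of their ratio, so $T$ is independent of $W_i$. Now $ET^{k-1}/ET^k=c_m$, and $W_i$ has density proportional to $t^{m_j/2-1}(1+t)^{-m/2}$.
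\end{proof}

Section \ref{s2} deals with $\sigma_1^2$ and Section \ref{s3} with $\sigma_2^2$. The main result is proved in Theorems \ref{main1} and \ref{main2}, which use only \eqref{sign} and Lemma \ref{lem}. For completeness we also go through the truncation results of BP; those involving $X_1$ or $X_2$ need correction. Section \ref{s4} treats the multivariate $t$ distribution.

\section{Estimation of $\sigma_1^2$}\label{s2}

Consider the estimators
\[
\delta_\phi=\phi(Z_1)S_1,\qquad Z_1=S_2/S_1=W_1/\lambda,
\]
where $\phi$ is positive and measurable. We first recall the conditioning argument of \citet{St}. Since $Y_1=T/(1+W_1)$, the conditional risk $E[L(aY_1)\mid W_1]$ is strictly convex in $a$ with its minimum at $c_m(1+W_1)\le c_m(1+Z_1)$. This gives Theorems 2.1 and 2.2 of BP.

\begin{theorem}\label{trunc1}
Under either loss, the risk of $\min\{\phi(Z_1),c_m(1+Z_1)\}S_1$ is at most $R(\delta_\phi)$. The inequality is strict if $R(\delta_\phi)<\infty$ and the two estimators differ with positive probability.
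\end{theorem}

\subsection{A class of improved estimators}

The next theorem contains Theorem 2.7 ($k=2$) and Theorem 2.8 ($k=1$) of BP.

\begin{theorem}\label{main1}
Suppose that
\begin{enumerate}
\item[(i)] $\phi$ is non-decreasing and $\lim_{u\to\infty}\phi(u)=\alpha_1$;
\item[(ii)] for every $u>0$,
\[
\phi(u)\ge\phi^*(u):=c_m\,
\frac{\int_0^u t^{m_2/2-1}(1+t)^{-(m/2+k-1)}\,dt}{\int_0^u t^{m_2/2-1}(1+t)^{-(m/2+k)}\,dt}.
\]
\end{enumerate}
Then $R(\delta_\phi)\le R(\alpha_1S_1)$ whenever $\sigma_1\le\sigma_2$. Unless $\phi\equiv\alpha_1$, the inequality is strict whenever $\sigma_1<\sigma_2$.
\end{theorem}

\begin{proof}
Put $a_0=\inf\phi$, so that $a_0\ge c_m>0$ by (ii). On $[a_0,\alpha_1]$ the function $|D_1(a)|$ is bounded by a constant multiple of $Y_1^k+Y_1^{k-1}$. Fubini's theorem gives
\begin{equation}\label{level}
R(\alpha_1S_1)-R(\delta_\phi)=E\int_{\phi(Z_1)}^{\alpha_1}D_1(a)\,da
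=\int_{a_0}^{\alpha_1}E[D_1(a);\,\phi(Z_1)<a]\,da.
\end{equation}
Fix $a\in(a_0,\alpha_1)$. By (i), the set $\{z:\phi(z)<a\}$ is an interval with endpoints $0$ and some $u\in(0,\infty)$. Up to a null set, the event in \eqref{level} is therefore $\{W_1<\lambda u\}$. By \eqref{sign} and Lemma \ref{lem}, the integrand has the sign of $a-\phi^*(\lambda u)$. By (ii),
\[
\phi^*(z)\le\phi(z)<a\qquad\text{for all }z<u.
\]
If $\lambda<1$, take $z=\lambda u$: the integrand is positive. If $\lambda=1$, let $z\uparrow u$: the integrand is non-negative. Finally, $a_0<\alpha_1$ unless $\phi\equiv\alpha_1$.
\end{proof}

\begin{remark}\label{eq1}
The proof also decides when the risks are equal at $\sigma_1=\sigma_2$. The number $\phi^*(u)$ is a weighted average of $c_m(1+t)$ over $0<t<u$. Hence $\phi^*$ increases strictly from $c_m$ to $\alpha_1$, and it belongs to the class. For $\lambda=1$, equality holds if and only if $\phi=\max\{a_0,\phi^*\}$. Indeed, for this $\phi$ we have $\phi^*(u)=a$ at every level $a\in(a_0,\alpha_1)$. For any other $\phi$ there is a $z$ with $\max\{a_0,\phi^*(z)\}<\phi(z)$. Every level $a$ strictly between these two numbers has $u\le z$, and so $\phi^*(u)<a$.
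\end{remark}

\begin{remark}
For absolutely continuous $\phi$, the substitution $a=\phi(u)$ turns \eqref{level} into the integral expression of \citet{Ku}, with its factor $\phi'(u)\,du$. That expression fails for a step function, where it gives zero. A proof based on it needs an additional argument to reach all $\phi$ allowed by (i) and (ii), whereas \eqref{level} holds for all of them. The restriction $\lambda\le1$ is absorbed by the monotonicity of $\phi$, as it is implicitly in BP, so the distributions at different values of $\lambda$ never have to be compared. The chi-square and mixing distributions serve only to evaluate $b_1(W_1<u)$.
\end{remark}

\subsection{Estimators that use $X_1$}

This subsection is not needed for the main result. Let $Z_2=\|X_1\|^2/S_1$. Theorems 2.4 and 2.5 of BP assert that truncating an arbitrary multiplier $\phi(Z_1,Z_2)$ from above at $(\rho/N)(1+Z_1+Z_2)$ never increases the risk. Here $N=m+p+2$ for $k=2$, and $N=m+p-4$, assumed positive, for $k=1$. However, $Z_2$ is in general not independent of $\tau$, and the assertion can fail.

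To see this, let $\tau$ take the values $1$ and $t$ with equal probability. As $t\to\infty$, $\rho$ tends to a limit $\rho_\infty\in\{1,2\}$. Take $\sigma_1=\sigma_2=1$ and $\|\theta_1\|^2=N/(2\rho_\infty)$. Let $\delta=(\rho/N)(S_1+S_2+\|X_1\|^2)$, and let $\delta'$ equal $2\delta$ on $\{Z_2>\sqrt t\}$ and $\delta$ elsewhere. Then $\delta$ is the truncation of $\delta'$, and
\[
R(\delta')-R(\delta)=E\big[L(2\delta)-L(\delta);\,Z_2>\sqrt t\,\big],
\]
where $L(2x)-L(x)$ is $3x^2-2x$ or $x-\ln2$. The contribution of $\tau=1$ tends to zero by dominated convergence. Given $\tau=t$, we have $\delta\to1/2$ in mean square, and the probability of $Z_2>\sqrt t$ tends to one. Hence $R(\delta')-R(\delta)\to-L(1/2)/2<0$.

The improvements on the BAEE that BP deduce from these theorems remain valid, and \eqref{level} proves them. The covariance step below is the one used by \citet{MS} and \citet{Ko}.

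\begin{theorem}\label{mean}
Let $\phi(z_1,z_2)$ be measurable and non-decreasing in $z_2$, with
\[
\min\{\alpha_1,\,c_{m+p}(1+z_1+z_2)\}\le\phi(z_1,z_2)\le\alpha_1.
\]
Then $R(\phi(Z_1,Z_2)S_1)\le R(\alpha_1S_1)$, with strict inequality if $P(\phi(Z_1,Z_2)<\alpha_1)>0$.
\end{theorem}

\begin{proof}
As in \eqref{level}, it suffices to show that $E[aY_1^k-Y_1^{k-1};A]>0$ whenever $a<\alpha_1$ and $A=\{\phi(Z_1,Z_2)<a\}$ has positive probability. Write $Z_2=U/V_1$. Given $\tau$, the variable $U$ is noncentral $\chi^2_p$ with noncentrality $\tau\|\theta_1\|^2/\sigma_1^2$. It is stochastically increasing in $\tau$, so $H(t)=E[V_1^k;A\mid\tau=t]$, which is defined for all $t>0$, is non-increasing.

Represent $U$ as $\chi^2_{p+2J}$ with $J$ conditionally Poisson. Given $(\tau,J)$, the sum $V_1+V_2+U=V_1(1+W_1+Z_2)$ is $\chi^2_{m+p+2J}$ and is independent of $(W_1,Z_2)$. Thus on $A$,
\[
\frac{E[V_1^{k-1}\mid\tau,J,W_1,Z_2]}{E[V_1^{k}\mid\tau,J,W_1,Z_2]}
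=\frac{1+W_1+Z_2}{m+p+2J+2k-2}\le\frac{c_{m+p}(1+Z_1+Z_2)}{\rho}<\frac a\rho .
\]
Since $(1-\tau/\rho)(H(\tau)-H(\rho))\ge0$, we conclude that
\[
E[aY_1^k-Y_1^{k-1};A]>aE\big[\tau^{-k}(1-\tau/\rho)H(\tau)\big]
\ge aH(\rho)\,E\big[\tau^{-k}(1-\tau/\rho)\big]=0.\qedhere
\]
\end{proof}

Both estimators in Corollary 2.6 of BP satisfy these hypotheses, once the factor $S_1$ missing from their first branch is restored.

\section{Estimation of $\sigma_2^2$}\label{s3}

Now consider the estimators
\[
\delta_\psi=\psi(Z_1^*)S_2,\qquad Z_1^*=S_1/S_2=\lambda W_2,
\]
where $\psi$ is positive and measurable. The conditional risk $E[L(aY_2)\mid W_2]$ is strictly convex with its minimum at $c_m(1+W_2)\ge c_m(1+Z_1^*)$. This gives the following theorem. Theorems 3.1 and 3.2 of BP are the case $\gamma=\rho/(m+2)$.

\begin{theorem}\label{trunc2}
Let $0<\gamma\le c_m$. Under either loss, the risk of $\max\{\psi(Z_1^*),\gamma(1+Z_1^*)\}S_2$ is at most $R(\delta_\psi)$. The inequality is strict if $R(\delta_\psi)<\infty$ and the two estimators differ with positive probability.
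\end{theorem}

\begin{remark}
Theorems 3.4 and 3.5 and Corollary 3.6 of BP truncate from below at a multiple of $S_1+S_2+\|X_2\|^2$. These statements do not hold. Start from the BAEE, and for entropy loss take $m+q>4$ so that the multiple is positive. As $\|\theta_2\|\to\infty$, the proposed estimators tend to infinity in probability on the event $\{Z_1^*\ge m_1/m_2\}$, whose probability is fixed and positive. Their risks therefore tend to infinity, while the risk of the BAEE is constant.
\end{remark}

\subsection{A class of improved estimators}

Let $g_i$ and $G_i$ denote the density and distribution function of $V_i$. The next theorem contains Theorem 3.7 ($k=2$) and Theorem 3.8 ($k=1$) of BP.

\begin{theorem}\label{main2}
Suppose that
\begin{enumerate}
\item[(i)] $\psi$ is non-decreasing and $\lim_{r\to0}\psi(r)=\alpha_2$;
\item[(ii)] for every $r>0$,
\[
\psi(r)\le\psi^*(r):=
\frac{\int_0^\infty\!\int_0^\infty (v/\tau)^{k-1}g_2(v)\,(1-G_1(vr))\,dv\,d\Pi(\tau)}
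{\int_0^\infty\!\int_0^\infty (v/\tau)^{k}g_2(v)\,(1-G_1(vr))\,dv\,d\Pi(\tau)}.
\]
\end{enumerate}
Then $R(\delta_\psi)\le R(\alpha_2S_2)$ whenever $\sigma_1\le\sigma_2$. Unless $\psi\equiv\alpha_2$, the inequality is strict whenever $\sigma_1<\sigma_2$.
\end{theorem}

\begin{proof}
By definition $\psi^*(r)=b_2(W_2>r)$, a continuous function of $r$. Put $a_1=\sup\psi\le\infty$. Since $L$ decreases to zero and then increases, the negative part of $D_2(a)$ has integral at most $L(\alpha_2Y_2)$ over $a>\alpha_2$. This bound has finite expectation, so the Fubini--Tonelli theorem gives
\[
R(\delta_\psi)-R(\alpha_2S_2)=E\int_{\alpha_2}^{\psi(Z_1^*)}D_2(a)\,da
=\int_{\alpha_2}^{a_1}E[D_2(a);\,\psi(Z_1^*)>a]\,da.
\]
Fix $a\in(\alpha_2,a_1)$. By (i), the set $\{z:\psi(z)>a\}$ is a half-line with some left endpoint $r\in(0,\infty)$. Up to a null set the event is $\{W_2>r/\lambda\}$, so by \eqref{sign} the integrand has the sign of $a-\psi^*(r/\lambda)$. By (ii),
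\[
a<\psi(z)\le\psi^*(z)\qquad\text{for all }z>r.
\]
If $\lambda<1$, take $z=r/\lambda$: the integrand is negative. If $\lambda=1$, let $z\downarrow r$: the integrand is non-positive. Finally, $a_1>\alpha_2$ unless $\psi\equiv\alpha_2$.
\end{proof}

\begin{remark}\label{eq2}
By Lemma \ref{lem}, $\psi^*(r)$ is a weighted average of $c_m(1+t)$ over $t>r$. Hence $\psi^*$ increases strictly from $\alpha_2$ to $\infty$, and it belongs to the class. The argument of Remark \ref{eq1}, with the inequalities reversed, shows that the risks are equal at $\sigma_1=\sigma_2$ if and only if $\psi=\min\{a_1,\psi^*\}$. In particular, ``uniformly smaller'' in Theorem 3.8 of BP cannot mean strict inequality at $\sigma_1=\sigma_2$.
\end{remark}

\section{Application to the multivariate $t$ distribution}\label{s4}

The multivariate $t$ model is \eqref{model} with $\tau\sim\chi^2_\nu/\nu$. Samples of sizes $n_1$ and $n_2$ give $m_1=p(n_1-1)$ and $m_2=q(n_2-1)$. For $\nu>2k$, the identity $E(\chi^2_\nu)^{1-k}=(\nu-2k)E(\chi^2_\nu)^{-k}$ yields
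\[
\rho=\frac{\nu-2k}{\nu},\qquad
\alpha_i=\frac{\nu-2k}{\nu(m_i+2k-2)},\qquad
c_m=\frac{\nu-2k}{\nu(m+2k-2)}.
\]
This value of $\rho$ should replace the factor $\nu(\nu-2k)/4$ in Section 4 of BP. Let $x=S_2/(S_1+S_2)$ and $B_x(s,t)=\int_0^xy^{s-1}(1-y)^{t-1}\,dy$.

\begin{corollary}
Let $\nu>2k$.
\begin{enumerate}
\item[(i)] The BAEE $\alpha_1S_1$ of $\sigma_1^2$ is dominated by each of
\[
\min\{\alpha_1S_1,\,c_m(S_1+S_2)\}
\qquad\text{and}\qquad
c_m\,\frac{B_x(m_2/2,\;m_1/2+k-1)}{B_x(m_2/2,\;m_1/2+k)}\,S_1 .
\]
\item[(ii)] The BAEE $\alpha_2S_2$ of $\sigma_2^2$ is dominated by each of
\[
\max\{\alpha_2S_2,\,c_m(S_1+S_2)\}
\qquad\text{and}\qquad
c_m\,\frac{B_x(m_2/2+k-1,\;m_1/2)}{B_x(m_2/2+k,\;m_1/2)}\,S_2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The truncated estimators come from Theorems \ref{trunc1} and \ref{trunc2}. The other two are $\delta_{\phi^*}$ and $\delta_{\psi^*}$, as the substitutions $y=t/(1+t)$ and $y=1/(1+t)$ in Lemma \ref{lem}(ii) show. By Remarks \ref{eq1} and \ref{eq2}, Theorems \ref{main1} and \ref{main2} apply to them.
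\end{proof}

\section{Conclusions}

The classes of improved estimators of Bajpai and Patra follow from one exchange of integrals and the formula for the best constant multiplier on an interval. The argument is the same for both variances and both losses, and it holds for every mixing distribution under which the BAEE has finite risk. It requires no smoothness of the multiplier. It also shows that every member of these classes other than the BAEE is strictly better when $\sigma_1<\sigma_2$. At $\sigma_1=\sigma_2$, the only ties are the boundary estimators and their truncations at a constant multiplier.

\begin{thebibliography}{99}

\bibitem[Bajpai and Patra(2026)]{BP}
Bajpai, S. and Patra, L. K. (2026). Estimating ordered variance of two scale mixture of normal distributions. arXiv:2601.19868.

\bibitem[Barlow et al.(1972)]{BBBB}
Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.

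\bibitem[Brewster and Zidek(1974)]{BZ}
Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. \emph{Ann. Statist.} 2, 21--38.

\bibitem[Brown(1968)]{Br}
Brown, L. D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. \emph{Ann. Math. Statist.} 39, 29--48.

\bibitem[Ehm et al.(2016)]{EGJK}
Ehm, W., Gneiting, T., Jordan, A. and Kr\"uger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. \emph{J. R. Stat. Soc. Ser. B} 78, 505--562.

\bibitem[Garg and Misra(2023)]{GM}
Garg, N. and Misra, N. (2023). Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: a unified study. \emph{Braz. J. Probab. Stat.} 37, 101--123.

\bibitem[Jordan et al.(2019)]{JMZ}
Jordan, A. I., M\"uhlemann, A. and Ziegel, J. F. (2019). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

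\bibitem[Kourouklis(2026)]{Ko}
Kourouklis, S. (2026). Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460.

\bibitem[Kubokawa(1994)]{Ku}
Kubokawa, T. (1994). A unified approach to improving equivariant estimators. \emph{Ann. Statist.} 22, 290--299.

\bibitem[Kubokawa and Saleh(1994)]{KS}
Kubokawa, T. and Saleh, A. K. Md. E. (1994). Estimation of location and scale parameters under order restrictions. \emph{J. Statist. Res.} 28, 41--51.

\bibitem[Maruyama and Strawderman(2013)]{MS}
Maruyama, Y. and Strawderman, W. E. (2013). Improved robust Bayes estimators of the error variance in linear models. \emph{J. Statist. Plann. Inference} 143, 1091--1097.

\bibitem[Petropoulos(2017)]{Pe}
Petropoulos, C. (2017). Estimation of the order restricted scale parameters for two populations from the Lomax distribution. \emph{Metrika} 80, 483--502.

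\bibitem[Petropoulos and Kourouklis(2005)]{PK}
Petropoulos, C. and Kourouklis, S. (2005). Estimation of a scale parameter in mixture models with unknown location. \emph{J. Statist. Plann. Inference} 128, 191--218.

\bibitem[Stein(1964)]{St}
Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16, 155--160.

\bibitem[van Eeden(2006)]{vE}
van Eeden, C. (2006). \emph{Restricted Parameter Space Estimation Problems}. Springer.

\end{thebibliography}
\end{document}
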